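# The Reversal Horizon of the Roughness Effect in Merton's Problem under Affine Volterra Models with Jumps

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether rougher volatility calls for a larger intertemporal hedge in Merton's problem. The market is a multivariate Volterra–Heston model with jumps, fractional kernels $t^{\alpha-1}/\Gamma(\alpha)$, constant coefficients and no spillover between the variances. We treat exponential utility, and power utility with exponent in $(0,1)$ in the non-explosive regime, under an exponential moment condition on the jumps. We prove that the hedging demands associated with two roughness exponents $\alpha<\beta$ cross at exactly one horizon: the rougher model prescribes the larger hedge before it and the smaller hedge after it. When the effective mean reversion is non-negative, this horizon obeys sharp bounds that depend only on $\alpha$ and $\beta$, and self-exciting jumps bring it forward for the exponential investor but postpone it for the power investor. Two reversals can occur in the explosive regime, and three with spillover. The results follow from a single-crossing theorem for a class of nonlinear fractional equations of different orders.

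## 1 Introduction

Since Merton [15], optimal portfolios have been split into a myopic part and a hedge against changes in investment opportunities. In Volterra–Heston models, this *hedging demand* is proportional to the solution of a Riccati–Volterra equation, evaluated at the time left to maturity. Han and Wong [13] established this for one asset, and multivariate versions appear in [2, 11]. Dro and Gnabeyeu [6] added volatility jumps in the affine framework of [4], which brings a Lévy exponent into the equation.

The evidence on how roughness affects the hedge is numerical, and it points both ways. On a one-year horizon, both [13] and [6] find that the Riccati solution grows in absolute value as the Hurst index decreases. In a related investment–consumption problem, [1] finds a hedging demand that shrinks as volatility gets rougher.

This suggests a question. *As the horizon grows, how many times can the ranking of a rough and a smoother model change, when does it change, and how do jumps move that date?*

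Comparison principles do not settle it, because fractional kernels of different orders are not ordered. The closest results we know are the following.

- Solutions of scalar autonomous fractional equations are monotone in time [8].
- The dependence of the rough Heston Riccati solution on the kernel has been studied through expansions in the Hurst index [12] and first-order sensitivities [7].
- For linear equations the solution is a Mittag-Leffler function. Simon [16] compared different orders by convex ordering; see also [9]. For linear equations and orders at least $1/2$, Theorem B of [16] already excludes crossings after our upper bound $\tau_+$.

These linear results use explicit representations, and we claim no priority in the linear case. We know of no earlier result that counts the crossings of nonlinear solutions, even for the rough Heston model without jumps.

**Main contributions.**

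(i) Let $F$ be $C^1$ and positive up to a first zero. Suppose that $F$ is concave or that $xF'(x)/F(x)$ is non-increasing. We prove that the solutions of the Caputo equation $D^\alpha u=F(u)$, $u(0)=0$, for two different orders in $(0,1]$ cross exactly once. Under the second condition we locate the crossing in a sharp window that does not depend on $F$ (Theorem 3.1).

(ii) We compare the crossing times of two such nonlinearities (Theorem 3.2).

(iii) We apply this to the model of [6] with constant coefficients and no spillover. The hedging demand has a unique reversal for exponential utility and for non-explosive power utility. With non-negative effective mean reversion, self-exciting jumps move the reversal in opposite directions for the two investors (Theorems 3.3 and 3.4). Uniqueness can fail if explosion or spillover is allowed.

The main tool is a monotonicity property of the Green function of $D^\alpha+p(t)$, valid for every continuous potential $p$. Its proof is a sign-change argument in the tradition of total positivity [14]. The stochastic orderings we draw from it were suggested by the positive association of renewal processes with log-convex inter-arrival densities [5]. Neither theory is needed in the proofs.

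**Organization of the Work.** Section 2 describes the market and its Riccati–Volterra equations. Section 3 states the results. Section 4 revisits the two-asset example of [6] and gives a counterexample with spillover. Section 5 contains the proofs.

**Notations.**

- For $t>0$, set $K_\alpha(t)=t^{\alpha-1}/\Gamma(\alpha)$. If $\alpha<1$, set $L_\alpha=K_{1-\alpha}$ and $k_\alpha(t)=-L_\alpha'(t)=\alpha L_\alpha(t)/t$. These functions vanish for $t\le0$.
- The symbol $*$ is convolution on $[0,\infty)$, so that $K_\alpha*L_\alpha=1$.
- We write $h(x)=e^x-1-x$. The Mittag-Leffler functions are $E_\alpha$ and $E_{\alpha,\alpha}$, and $\delta_a$ is the Dirac mass at $a$.
- For probability measures on $\mathbb R$, $P\preceq P'$ means that $P'$ stochastically dominates $P$.

## 2 Preliminaries: Affine Volterra models with jumps and their Riccati equations

### 2.1 The market model and the Merton strategies

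We use the model of [6] with fractional kernels and constant coefficients. There is a bond with deterministic rate $r$, and for $i=1,\dots,d$,

$$dS^i_t=S^i_t\big((r(t)+\theta_iV^i_t)\,dt+\sqrt{V^i_t}\,dB^i_t\big),$$

$$V^i_t=V^i_0+\int_0^tK_{\alpha_i}(t-s)\Big((\mu_i-\lambda_iV^i_s)\,ds+\sigma_i\sqrt{V^i_s}\,dW^i_s+\int_E\eta^i(e)\,\widetilde N(ds,de)\Big).$$

Here $W^i=\rho_iB^i+\sqrt{1-\rho_i^2}\,B^{\perp,i}$, where $(B,B^\perp)$ is a $2d$-dimensional Brownian motion. The random measure $N$ has compensator $(\nu_0+\sum_jV^j_t\nu_j)(de)\,dt$. The measures $\nu_j$ are finite, and the jump sizes $\eta^i\ge0$ are square integrable with respect to each of them. The Hurst index of asset $i$ is $\alpha_i-\frac12$, with $\alpha_i\in(\frac12,1]$.

Let $n_i$ be the image of $\nu_i$ under $\eta^i$, restricted to $(0,\infty)$. It describes the self-exciting jumps of $V^i$.

**Assumption 2.1.**

(i) $V_0^i,\theta_i,\sigma_i>0$ and $0<|\rho_i|<1$.

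(ii) *No spillover.* The drift is diagonal, as written above, and $\eta^j=0$ $\nu_i$-a.e. for distinct $i,j\ge1$. The exogenous jumps, governed by $\nu_0$, may hit all assets at once.

(iii) For power utility, the set $\{x\in\mathbb R:\int e^{xz}n_i(dz)<\infty\}$ is open.

Under (ii) the Riccati–Volterra system of [6] decouples. We fix one asset and drop the index $i$. Its equation is

$$u_\alpha=K_\alpha*F(u_\alpha),\tag{2.1}$$

with $F$ as follows.

*Exponential utility $-e^{-\gamma x}/\gamma$, $\gamma>0$, without liability.* In the notation of [6], $u_\alpha=-\gamma\psi^i$, and

$$F(x)=q-\kappa x-cx^2-\int h(-xz)\,n(dz),\tag{2.2}$$

$$q=\frac{\theta^2}2,\qquad\kappa=\lambda+\theta\rho\sigma,\qquad c=\frac{\sigma^2}2(1-\rho^2).$$

The amount invested at time $t$ is $\gamma^{-1}e^{-\int_t^Tr}\big(\theta-\rho\sigma u_\alpha(T-t)\big)$.

*Power utility $x^\gamma/\gamma$, $0<\gamma<1$.* Here $u_\alpha=\psi^i$. With $\bar\gamma=\gamma/(1-\gamma)$,

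$$F(x)=q-\kappa x+cx^2+\int h(xz)\,n(dz),\tag{2.3}$$

$$q=\frac{\bar\gamma\theta^2}2,\qquad\kappa=\lambda-\bar\gamma\theta\rho\sigma,\qquad c=\frac{\sigma^2}2(1+\bar\gamma\rho^2).$$

The proportion of wealth invested is $\big(\theta+\rho\sigma u_\alpha(T-t)\big)/(1-\gamma)$.

Theorems 3.4 and 3.7 of [6] state that these strategies are optimal when the Riccati system has a continuous solution on $[0,T]$ and Assumption 3.1 of that paper holds. That assumption requires exponential moments of sufficiently high order for the jumps and the integrated variance. We take the formulas as the definition of the Merton strategies. Our results concern these deterministic functions, and the proofs use no property of the process $V$.

In both cases the size of the hedging demand is $u_\alpha(T-t)$ times a positive factor that does not depend on $\alpha$. We call $\kappa$ the *effective mean reversion*. The logarithmic investor has no hedging demand and is not considered further.

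### 2.2 Fractional relaxation equations

**Definition 2.2.** A *relaxation function* is a function $F\in C^1([0,x^*])$, with $0<x^*<\infty$, such that $F>0$ on $[0,x^*)$ and $F(x^*)=0$. We consider two shape conditions:

- **(C)** $F$ is concave.
- **(G)** $x\mapsto xF'(x)/F(x)$ is non-increasing on $[0,x^*)$.

Condition (G) implies $F'\le0$. It holds for every non-increasing log-concave relaxation function.

The next lemma is essentially known [8]. We prove it in Section 5.2 because we need the formulas that arise along the way.

**Lemma 2.3.** *Let $F$ be a relaxation function and $\alpha\in(0,1]$. Equation (2.1) has a unique continuous solution $u_\alpha:[0,\infty)\to[0,x^*)$. It is onto, and $u_\alpha'>0$ on $(0,\infty)$. The function $u_\alpha(t)$ and its inverse $t_\alpha(x)$ are $C^1$ in $(\alpha,t)$ and $(\alpha,x)$ respectively, for $t>0$ and $0<x<x^*$.*

## 3 The reversal horizon in Merton's problem

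Fix two orders $0<\alpha<\beta\le1$ and set

$$\tau_-=\Big(\frac{\Gamma(1-\alpha)}{\Gamma(1-\beta)}\Big)^{\frac1{\beta-\alpha}},\qquad\tau_+=\Big(\frac{\Gamma(1+\beta)}{\Gamma(1+\alpha)}\Big)^{\frac1{\beta-\alpha}},$$

with $\tau_-=0$ if $\beta=1$. By log-convexity of $\Gamma$, we always have $\tau_+<e^{\Gamma'(2)}<1.53$.

**Theorem 3.1 (Single crossing).** *Let $F$ be a relaxation function.*

*(a) Under (C) or (G), the ratio $t_\alpha/t_\beta$ increases strictly from $0$ to $\infty$ on $(0,x^*)$. Hence there is a unique $\tau=\tau(F)\in(0,\infty)$ such that*

$$u_\alpha>u_\beta\ \text{ on }(0,\tau),\qquad u_\alpha<u_\beta\ \text{ on }(\tau,\infty).\tag{3.1}$$

*(b) Under (G), the ratio $(t_\alpha)^\alpha/(t_\beta)^\beta$ is non-decreasing, and*

$$\tau_-\le\tau(F)\le\tau_+.\tag{3.2}$$

*Both bounds are sharp. The map $\ell\mapsto\tau(\ell F)$ is non-increasing, tends to $\tau_+$ as $\ell\downarrow0$, and tends to $\tau_-$ as $\ell\uparrow\infty$.*

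We call $\tau$ the *reversal horizon*.

**Remark.** Multiplying the two kernels by arbitrary positive constants multiplies $t_\alpha/t_\beta$ by a constant. Part (a) therefore does not depend on the normalization of the kernels or on the unit of time. The numerical window (3.2) refers to the normalization $K_\alpha$ used in [6, 13].

**Theorem 3.2 (Comparison of reversal horizons).** *Let $F_1,F_2$ be relaxation functions, each satisfying (C) or (G), with solutions $u^1,u^2$. Suppose that*

$$F_2'\big(u^2_{\alpha'}(t)\big)<F_1'\big(u^1_{\alpha'}(t)\big)\qquad\text{for all }t>0\text{ and }\alpha'\in(\alpha,\beta).\tag{3.3}$$

*Then $\tau(F_2)<\tau(F_1)$.*

In the rest of this section Assumption 2.1 is in force and $\alpha>\frac12$. We compare two markets that differ only in the exponent, $\alpha$ or $\beta$, of the chosen asset. Jump measures are ordered setwise.

### 3.1 Reversal for the exponential utility maximization problem

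**Theorem 3.3.** *Let $F$ be given by (2.2).*

*(a) For all parameter values, $u_\alpha$ and $u_\beta$ exist globally and satisfy (3.1) for a unique $\tau$.*

*(b) On the parameter range $\kappa\ge0$, the bounds (3.2) hold, and $\tau$ is strictly decreasing in each of $q$, $\kappa$, $c$ and $n$.*

### 3.2 Reversal for the power utility maximization problem

If the function (2.3) has no positive zero, then $F(x)\ge\varepsilon(1+x^2)$ for $x\ge0$ and some $\varepsilon>0$. The solution then has a finite lifetime, by comparison with the quadratic equation [10, Proposition 3.2 and Lemma 3.3]. We call this the *explosive regime*.

**Theorem 3.4.** *Let $F$ be given by (2.3).*

*(a) If $F$ has a positive zero, then $u_\alpha$ and $u_\beta$ exist globally, and (3.1) and (3.2) hold. On this parameter range, $\tau$ is strictly increasing in each of $q$, $c$ and $n$, and strictly decreasing in $\kappa$.*

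*(b) If $F$ has no positive zero, there is $\ell>0$ with the following property. In the market with parameters $(\sqrt\ell\,\theta,\ell\lambda,\sqrt\ell\,\sigma,\ell n)$, the difference $u_\alpha-u_\beta$ changes sign at least twice while both solutions exist.*

**Remarks.**

1. The measure $n$ does not enter $q$, $\kappa$ or $c$. So, in the ranges of Theorems 3.3(b) and 3.4(a), adding self-exciting jumps brings the reversal forward for the exponential investor and postpones it for the power investor. Raising $\lambda$ brings it forward for both. Exogenous jumps do not move it.

2. Suppose $\rho<0$. When less than $\tau$ remains to maturity, roughness lowers the total position of the power investor and raises that of the exponential investor, as observed in [13]. When more than $\tau$ remains, both conclusions are reversed.

### 3.3 Reversal for the value function

Let $d=1$, and let $n_0$ be the image of $\nu_0$ under $\eta$. Let $x^*$ be the first positive zero of $F$. For power utility, assume that it exists and that $\int e^{xz}n_0(dz)<\infty$ for some $x>x^*$. Using (2.1), the value formulas of [6, Theorems 3.4 and 3.7] become

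$$\mathcal V_\alpha(T)=\Theta_0\exp\Big(\pm\int_0^T\mathcal H(u_\alpha(t))\,dt\Big),\qquad\mathcal H(x)=V_0F(x)+\mu x\pm\int h(\pm xz)\,n_0(dz).$$

The upper signs refer to power utility and the lower signs to exponential utility. The factor $\Theta_0$ is the utility of holding only the bond, so $\pm\Theta_0>0$.

**Proposition 3.5.** *In this setting, $\mathcal V_\alpha(T)=\mathcal V_\beta(T)$ for at most two horizons $T>0$. If $\mathcal H'>0$ on $[0,x^*]$, there is exactly one such horizon, and it exceeds $\tau$. The rougher market is then preferred before it and the smoother market after it. If $\mathcal H'<0$ on $[0,x^*]$, the same holds with the preferences exchanged.*

For power utility $\mathcal H$ is convex, so the condition $\mathcal H'>0$ reads $\mu>\kappa V_0$.

## 4 Examples: The case of a two-dimensional rough Heston volatility

### 4.1 The parameters of Dro and Gnabeyeu

The experiments in [6] use the exponents $0.6$ and $0.9$, for which

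$$\tau_-\approx0.0078,\qquad\tau_+\approx1.278.$$

They take $\theta=0.1$ and $n=0$, with the following parameters.

| Asset | $(\lambda,\sigma,\rho)$ | $\kappa$ in (2.2) | $\kappa^2-4qc$ in (2.3) |
|---|---|---|---|
| 1 | $(0.2,\,0.4,\,-0.7)$ | $0.172$ | $0.04+0.0096\,\bar\gamma$ |
| 2 | $(0.6,\,0.2,\,-0.55)$ | $0.589$ | $0.36+0.0128\,\bar\gamma$ |

The coefficient $\kappa$ in (2.3) is also positive. Hence Theorems 3.3(b) and 3.4(a) apply to both assets for every risk aversion.

Lower the exponent of either asset from $0.9$ to $0.6$, keeping its other parameters fixed. Its hedging demand then *decreases* in size whenever more than $1.28$ years remain. For the horizons $T=5$ and $T=10$ considered in [6], this covers most of the investment period. A direct comparison of asset 1 with asset 2 does not isolate this effect, since they also differ in $\lambda$, $\sigma$ and $\rho$.

### 4.2 Three reversals with spillover

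The model of [6] allows a drift matrix $D$ with non-negative off-diagonal entries, and correlations in $[-1,1]$. Take exponential utility, no jumps, $\rho_1=\rho_2=-1$ and a common exponent $\alpha$. For $M>0$, let

$$\frac{\theta_1^2}2=M^2+5,\qquad\frac{\theta_2^2}2=5,\qquad D=\begin{pmatrix}-M-\theta_1\sigma_1&0\\M&-\theta_2\sigma_2\end{pmatrix}.$$

The Riccati system of [6] for $u=-\gamma\psi$ becomes

$$u^1=K_\alpha*(M^2+5-Mu^1+Mu^2),\qquad u^2=K_\alpha*5.$$

Therefore $u^1_\alpha(t)=5t^\alpha/\Gamma(1+\alpha)+M-ME_\alpha(-Mt^\alpha)$. As $M\to\infty$ we have $ME_\alpha(-Mt^\alpha)\to L_\alpha(t)$, so $u^1_{0.6}-u^1_{0.9}$ converges pointwise to

$$5\Big(\frac{t^{0.6}}{\Gamma(1.6)}-\frac{t^{0.9}}{\Gamma(1.9)}\Big)-\frac{t^{-0.6}}{\Gamma(0.4)}+\frac{t^{-0.9}}{\Gamma(0.1)}.$$

This function tends to $+\infty$ at $0$, is about $-0.78$ at $t=0.02$, is about $0.42$ at $t=0.5$, and tends to $-\infty$ at infinity. For large $M$, the ranking of the hedging demands for asset 1 thus changes at least three times.

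## 5 Proofs of the main results

We write the sensitivity of $u_\alpha$ to $\alpha$ as an iterated average with respect to two families of probability measures. Both families turn out to be stochastically monotone, in time and in the potential $-F'(u_\alpha)$. All of these monotonicity properties come from Lemma 5.2.

### 5.1 Preliminaries: the Green function

Fix $\alpha\in(0,1)$ and drop it from $K$, $L$ and $k$. Let $p$ be continuous on $[0,\infty)$, of any sign. Let $b$ be a locally finite signed measure on $[0,\infty)$; functions are identified with densities. The linear equation

$$g=K*(b-pg)\tag{5.1}$$

has the unique locally integrable solution

$$g(t)=\mathcal Gb(t):=\int_{[0,t)}G(t,a)\,b(da).$$

The Neumann series shows that $G$ is continuous on $\{t>a\ge0\}$ and that, on bounded sets,

$$G(t,a)=K(t-a)\big(1+O((t-a)^\alpha)\big).\tag{5.2}$$

We set $G(t,a)=0$ for $t\le a$.

Moreover, $G(t,a)>0$ for $t>a$. Indeed, on a bounded interval choose a constant $\Lambda\ge\max(p,0)$ and put $K^\Lambda(t)=t^{\alpha-1}E_{\alpha,\alpha}(-\Lambda t^\alpha)>0$. Then (5.1) is equivalent to $g=K^\Lambda*(b+(\Lambda-p)g)$. For $b=\delta_a$, the Neumann series of this equation has non-negative terms, and the first is positive.

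Since $K*L=1$, equation (5.1) is also equivalent to

$$L*g(t)=b([0,t))-\int_0^tpg\qquad\text{for all }t>0.\tag{5.3}$$

By Tonelli's theorem, the convolution on the left converges absolutely for every $t$.

**Lemma 5.1 (Restart).** *Let $g=\mathcal Gb$, where $b$ is carried by $[0,a)$. Then $g=\mathcal G\tilde b$ on $(a,\infty)$, where*

$$\tilde b(t)=\mathbf 1_{\{t>a\}}\int_0^ak(t-s)g(s)\,ds.$$

*Proof.* We have $\int_a^\infty|\tilde b|\le L*|g|(a)<\infty$. For $t>a$, identity (5.3) gives

$$\begin{aligned}L*(g\mathbf 1_{(a,\infty)})(t)&=L*g(t)-L*g(a)+\int_0^a\big(L(a-s)-L(t-s)\big)g(s)\,ds\\&=\int_a^t(\tilde b-pg).\end{aligned}$$

Thus $g\mathbf 1_{(a,\infty)}$ solves (5.3) with source $\tilde b$, and equals $\mathcal G\tilde b$ almost everywhere. Both functions are continuous on $(a,\infty)$. $\square$

From now on, $y$ denotes a positive multiple of $G(\cdot,0)$.

**Lemma 5.2 (Ratios of Green functions).** *Let $a>0$ and $\varrho_a=G(\cdot,a)/y$. Then $\varrho_a$ is strictly decreasing on $(a,\infty)$. For every $t>a$,*

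$$\int_0^tk(t-s)\,y(s)\big(\varrho_a(t)-\varrho_a(s)\big)\,ds=0,\tag{5.4}$$

*and the integral converges absolutely.*

*Proof.* Fix $t_0>a$. By (5.2), $\varrho_a(a+)=\infty$, so there is a first point $t_1\in(a,t_0]$ with $\varrho_a(t_1)=\varrho_a(t_0)$. The function $g=G(\cdot,a)-\varrho_a(t_0)y$ is negative on $(0,a)$, positive on $(a,t_1)$, and zero at $t_1$. By Lemma 5.1, for $t>t_1$,

$$g(t)=\int_{t_1}^tG(t,s)\tilde b(s)\,ds,\qquad\frac{\tilde b(t)}{k(t-a)}=\int_0^{t_1}\Big(\frac{t-a}{t-s}\Big)^{1+\alpha}g(s)\,ds.\tag{5.5}$$

The fraction $(t-a)/(t-s)$ increases with $t$ when $s<a$ and decreases with $t$ when $s>a$. Given the signs of $g$, the function $\tilde b(t)/k(t-a)$ is strictly decreasing. Dominated convergence on $(0,a)$ and monotone convergence on $(a,t_1)$ give

$$\tilde b(t_1+)=\int_0^{t_1}k(t_1-s)g(s)\,ds\in(-\infty,+\infty].$$

We claim that $\tilde b(t_1+)=0$. Otherwise, (5.2) and (5.5) give $|g(t_1+\varepsilon)|\ge C\varepsilon^\alpha$ for small $\varepsilon$, with $C>0$.

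On the other hand, $g+K*(pg)$ is a linear combination of $K(\cdot-a)$ and $K$, hence smooth near $t_1$. Given $\epsilon_0>0$, choose a neighbourhood of $t_1$ on which $|pg|\le\epsilon_0$. Consider the increment of $K*(pg)$ between $t_1$ and $t_1+\varepsilon$. The part of $pg$ inside the neighbourhood contributes at most

$$\epsilon_0\int_{\mathbb R}|K(s+\varepsilon)-K(s)|\,ds=\frac{2\epsilon_0\,\varepsilon^\alpha}{\Gamma(1+\alpha)},$$

and the part outside contributes $O(\varepsilon)$. Since $g(t_1)=0$, we obtain $g(t_1+\varepsilon)=o(\varepsilon^\alpha)$. This proves the claim.

It follows that $\tilde b<0$ on $(t_1,\infty)$, and then $g<0$ there by (5.5). Hence $t_1=t_0$, and $\varrho_a(t)<\varrho_a(t_0)$ for $t>t_0$. The equality $\tilde b(t_0+)=0$ is (5.4) at $t_0$. The negative part of its integrand is integrable, so the positive part is too. $\square$

**Lemma 5.3.** *Let $t>0$ and $v=\mathcal Gb$, where $b\ge0$ on $[0,t)$.*

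*(a) If $w\ge0$ is bounded on $(0,t)$ and $w(s)/k(t-s)$ is non-increasing in $s$, then*

$$\int_0^twv\le\frac{v(t)}{y(t)}\int_0^twy.$$

*(b) Let $w(s)=\int_t^\infty k(z-s)\,\xi(z)\,dz$ with $\xi\ge0$. Suppose that $wv$ and $wy$ have finite positive integrals on $(0,t)$. Then the probability measure on $(0,t)$ with density proportional to $wv$ dominates the one with density proportional to $wy$. This applies in particular to $w=L(t-\cdot)$, for which $\xi=1$.*

*Proof.* (a) By Tonelli's theorem it suffices to treat $b=\delta_a$ with $0\le a<t$. For $a=0$ there is equality. For $a>0$, the integrand in (5.4) is positive on $(0,a)$ and negative on $(a,t)$. Let $\chi(s)=w(s)/k(t-s)$. The integrand multiplied by $\chi(s)-\chi(a)$ is non-negative. Integrating and using (5.4) gives

$$\int_0^tw(s)\,y(s)\big(\varrho_a(t)-\varrho_a(s)\big)\,ds\ge0,$$

which is the assertion.

(b) Fix $s_0\in(0,t)$. On $(0,s_0)$ the function $w$ is bounded. Also, $w(s)/k(s_0-s)$ is non-increasing, because $(s_0-s)/(z-s)$ is for each $z\ge t$. Put

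$$M(s_0)=\int_0^{s_0}wv\Big/\int_0^{s_0}wy.$$

Part (a), applied at time $s_0$, gives $M\le v/y$. The function $M$ is locally absolutely continuous, and its derivative has the sign of $v/y-M$ almost everywhere. Hence $M(s_0)\le M(t)$, which is the required inequality between distribution functions. $\square$

### 5.2 Proof of Lemma 2.3 and the sensitivity to the order

**Proof of Lemma 2.3.** Extend $F$ to a compactly supported $C^1$ function on $\mathbb R$. For $\alpha>0$ and $\ell\in\mathbb R$, the equation $u=\ell K_\alpha*F(u)$ has a unique continuous solution on each interval $[0,T]$.

The map $\alpha\mapsto K_\alpha$ is $C^1$ into $L^1(0,T)$, and the linearized equation is an invertible Volterra equation. By the implicit function theorem, the solution is a $C^1$ function of $(\alpha,\ell)$ with values in $C[0,T]$. Let $U(\alpha,\ell)$ be its value at time $1$. Scaling gives $u_\alpha(t)=U(\alpha,t^\alpha)$. Thus $u_\alpha(t)$ is $C^1$ in $(\alpha,t)$ for $t>0$, and $u_\alpha'(t)=O(t^{\alpha-1})$ near $0$.

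For $\alpha=1$, it is elementary that $u_1'>0$ and $u_1\uparrow x^*$. For $\alpha<1$, set

$$u=u_\alpha,\qquad y=u',\qquad f=F(u),\qquad p=-F'(u).$$

Then $f'=-py$. Differentiating $u=K*f$ and $L*u=1*f$ gives

$$y=F(0)\,G(\cdot,0)>0,\qquad f=L*y>0.\tag{5.6}$$

So $u$ increases and never reaches $x^*$. Its limit is $x^*$, since otherwise $f$ would be bounded away from $0$ and $u=K*f$ would be unbounded. The regularity of $t_\alpha$ follows from the implicit function theorem. $\square$

We keep this notation, with $\alpha<1$. Define

$$R(\alpha,t)=\frac{\partial_\alpha u_\alpha(t)}{t\,u_\alpha'(t)},\qquad\text{so that}\qquad\partial_\alpha\log t_\alpha(x)=-R\big(\alpha,t_\alpha(x)\big).\tag{5.7}$$

Introduce two measures on $(0,t)$:

$$P_t(ds)=\frac{L(t-s)\,y(s)}{f(t)}\,ds,\qquad Q_t(ds)=\frac{\alpha\,G(t,s)\,f(s)}{t\,y(t)}\,ds.$$

By (5.6), $P_t$ is a probability measure. Let $C_\alpha=\Gamma'(1-\alpha)/\Gamma(1-\alpha)$ and

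$$\phi(\vartheta)=\log(1-\vartheta)+\frac{\vartheta\log\vartheta}{1-\vartheta},\qquad0<\vartheta<1.$$

The function $\phi$ is decreasing, since $\phi'(\vartheta)=\log\vartheta/(1-\vartheta)^2$. Finally, set

$$m=1-\frac{uF'(u)}{F(u)},\qquad A(t)=\int\log(t-s)\,P_t(ds)-C_\alpha,\qquad\tilde A(t)=\int\phi(s/t)\,P_t(ds)-C_\alpha.$$

By (5.2), these three functions are $O(1+|\log t|)$ on bounded intervals, hence $Q_t$-integrable.

**Lemma 5.4.** *The measure $Q_t$ is a probability measure, and*

$$\frac{\alpha\,u(t)}{t\,y(t)}=\int m\,dQ_t,\qquad\alpha R(\alpha,t)=\int A\,dQ_t,\qquad\alpha R(\alpha,t)-\log t=\int\tilde A\,dQ_t.\tag{5.8}$$

*Moreover, if $\varphi$ is non-decreasing and locally integrable on $[0,\infty)$, then $t\mapsto\int\varphi\,dQ_t$ is non-decreasing. It is strictly increasing if $\varphi$ is.*

*Proof.* Let $\omega(t)=t$ or $\omega(t)=t\log t$, and write $\omega[s,t]=(\omega(t)-\omega(s))/(t-s)$. By (5.6),

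$$L*(\omega y)(t)=\omega(t)f(t)-\int_0^tL(t-s)\big(\omega(t)-\omega(s)\big)y(s)\,ds.$$

For fixed $s>0$, the map $t\mapsto L(t-s)(\omega(t)-\omega(s))$ vanishes at $t=s$ and has derivative $L(t-s)(\omega'(t)-\alpha\,\omega[s,t])$. This is bounded in absolute value by $2(1+|\log t|)L(t-s)$. Fubini's theorem and $f'=-py$ then show that $\omega y$ satisfies (5.3) with source $\alpha f(t)\int\omega[s,t]\,P_t(ds)$. Dividing the resulting Green representation by $t\,y(t)$ gives

$$\frac{\omega(t)}t=\int Q_t(da)\int\omega[s,a]\,P_a(ds).\tag{5.9}$$

For $\omega(t)=t$, this says that $Q_t$ has mass one, that is, $t\,y(t)=\mathcal G(\alpha f)(t)$.

Next, $u=K*f=K*(mf-pu)$, so $u=\mathcal G(mf)$. This is the first identity in (5.8).

Differentiating $K_\alpha*L_\alpha=1$ in $\alpha$ gives $\partial_\alpha K*L=-K*\partial_\alpha L$, where $-\partial_\alpha L(t)=(\log t-C_\alpha)L(t)$. Since $f=L*y$, we get $\partial_\alpha K*f=K*(Af)$. Differentiating (2.1) in $\alpha$ now yields $\partial_\alpha u=\mathcal G(Af)$, which is the second identity.

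For $\omega(t)=t\log t$ and $\vartheta=s/a$, we have

$$\omega[s,a]=\log a-\frac{\vartheta\log\vartheta}{1-\vartheta},\qquad\text{so}\qquad\log(a-s)-\omega[s,a]=\phi(\vartheta).$$

Subtracting (5.9) from the second identity gives the third.

Finally, let $t<t'$. By Lemma 5.2, the density of $Q_{t'}$ is smaller than that of $Q_t$ on $(0,t)$. Hence both terms on the right of

$$\int\varphi\,dQ_{t'}-\int\varphi\,dQ_t=\int_0^t\big(\varphi(t)-\varphi\big)\,d(Q_t-Q_{t'})+\int_t^{t'}\big(\varphi-\varphi(t)\big)\,dQ_{t'}$$

are non-negative. They are positive if $\varphi$ is strictly increasing. $\square$

### 5.3 Proof of Theorem 3.1

In Steps 1 and 2, the order $\alpha\in(0,1)$ is arbitrary.

**Step 1** (*Under (C), $A$ is strictly increasing.*) Here $p$ is non-decreasing. Let $0<\varepsilon<t$ and $y^\varepsilon=y(\cdot-\varepsilon)$, extended by zero on $[0,\varepsilon]$. Shifting the equation for $y$ gives

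$$y^\varepsilon=\mathcal G\Big(F(0)\,\delta_\varepsilon+\big(p-p(\cdot-\varepsilon)\big)y^\varepsilon\Big),$$

and this source is non-negative. Apply Lemma 5.3(b) with $w=L(t-\cdot)$. It shows that $P_t$ is dominated by the translate of $P_{t-\varepsilon}$ by $\varepsilon$. The two measures differ, because their supports do. Since $s\mapsto\log(t-s)$ is strictly decreasing, $A(t)>A(t-\varepsilon)$.

**Step 2** (*Under (G), $A$ is strictly increasing and $\tilde A$ is non-decreasing.*) Here $m$ is non-decreasing. By Lemma 5.4, so is $u(t)/(t\,y(t))$. This quantity equals $x\,\partial_x\log t_\alpha(x)$ at $x=u(t)$. Therefore

$$x\longmapsto\frac{t_\alpha(\vartheta x)}{t_\alpha(x)}\quad\text{is non-increasing for each }\vartheta\in(0,1).\tag{5.10}$$

For $x=u(t)$, let $\Pi_x$ be the image of $P_t$ under $s\mapsto u(s)/x$. For $0<\vartheta_0<1$,

$$\Pi_x\big((0,\vartheta_0]\big)=\frac x{F(x)}\int_0^{\vartheta_0}L\big(t_\alpha(x)-t_\alpha(\vartheta x)\big)\,d\vartheta.$$

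The argument of $L$ stays away from $0$, so we may differentiate under the integral. With $s_0=t_\alpha(\vartheta_0x)$,

$$x\,\partial_x\Pi_x\big((0,\vartheta_0]\big)=\int_0^{s_0}\Big(m(t)-\alpha\,\frac{(u/y)(t)-(u/y)(s)}{t-s}\Big)P_t(ds).\tag{5.11}$$

Keep $t$ fixed and set $v(s)=m(t)\,s\,y(s)/\alpha-u(s)$. By the proof of Lemma 5.4, $v=\mathcal G\big((m(t)-m)f\big)$, and this source is non-negative on $[0,t)$. Since $k(t-s)=\alpha L(t-s)/(t-s)$, the right side of (5.11) equals

$$\frac1{f(t)}\int_0^{s_0}k(t-s)\Big(\frac{v(t)}{y(t)}\,y(s)-v(s)\Big)ds.$$

This is non-negative by Lemma 5.3(a) with $w=k(t-\cdot)\mathbf 1_{(0,s_0)}$. So $\Pi_x$ is stochastically non-increasing in $x$.

The law of $s/t$ under $P_t$ is the image of $\Pi_x$ under $\vartheta\mapsto t_\alpha(\vartheta x)/t_\alpha(x)$. This map is increasing in $\vartheta$ and, by (5.10), non-increasing in $x$. Hence that law is stochastically non-increasing in $t$. Both $\phi(\vartheta)$ and $\log(1-\vartheta)$ are decreasing, so $\tilde A(t)$ and $A(t)-\log t$ are non-decreasing.

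**Step 3** (*Monotonicity of the ratios.*) Under either condition, Lemma 5.4 shows that $R(\alpha',\cdot)$ is strictly increasing for each $\alpha'\in(0,1)$. Let $0<x<x'<x^*$. By (5.7), the function

$$\alpha'\longmapsto\log\frac{t_{\alpha'}(x')}{t_{\alpha'}(x)}$$

has a negative derivative on $(0,1)$, and it is continuous on $(0,1]$. Comparing its values at $\alpha$ and $\beta$ shows that $t_\alpha/t_\beta$ is strictly increasing.

Under (G), equations (5.7) and (5.8) give

$$\partial_{\alpha'}\big(\alpha'\log t_{\alpha'}(x)\big)=-\int\tilde A\,dQ_{t_{\alpha'}(x)},$$

where $\tilde A$ and $Q$ are taken at order $\alpha'$. The right side is non-increasing in $x$. The same argument shows that $J:=(t_\alpha)^\alpha/(t_\beta)^\beta$ is non-decreasing.

**Step 4** (*The limits.*) As $t\downarrow0$, we have $u_\alpha(t)\sim F(0)t^\alpha/\Gamma(1+\alpha)$. As $t\to\infty$, for $\alpha<1$,

$$\int_0^tf=L*u(t)\sim\frac{x^*\,t^{1-\alpha}}{\Gamma(2-\alpha)}.$$

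Under either condition, $f$ is eventually non-increasing. The monotone density theorem [3, Theorem 1.7.2] therefore allows us to differentiate this equivalence:

$$t^\alpha F(u_\alpha(t))\longrightarrow\frac{x^*}{\Gamma(1-\alpha)}.\tag{5.12}$$

At order $1$ the limit is $0$, because $f$ is integrable and eventually monotone. Consequently,

$$J(0+)=\frac{\Gamma(1+\alpha)}{\Gamma(1+\beta)},\qquad J(x^*-)=\frac{\Gamma(1-\beta)}{\Gamma(1-\alpha)}\in(0,\infty].$$

Since $t_\alpha/t_\beta=J^{1/\alpha}\,t_\beta^{\beta/\alpha-1}$, this ratio goes from $0$ to $\infty$. It equals $1$ at a unique level $x_1$, and (3.1) holds with $\tau=t_\alpha(x_1)$. This proves (a).

For (b), note that $J(x_1)=\tau^{\alpha-\beta}$. The monotonicity of $J$ gives (3.2). Replacing $F$ by $\ell F$ multiplies $t_\alpha$ by $\ell^{-1/\alpha}$ and leaves $J$ unchanged. The new crossing level $x_\ell$ solves

$$\frac{t_\alpha}{t_\beta}(x_\ell)=\ell^{1/\alpha-1/\beta},\tag{5.13}$$

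so it increases from $0$ to $x^*$ with $\ell$. Since $\tau(\ell F)=J(x_\ell)^{-1/(\beta-\alpha)}$, the remaining assertions follow. $\square$

### 5.4 Proof of Theorem 3.2

Fix an order in $(\alpha,\beta)$, and attach the index $j=1,2$ to the objects built from $F_j$ at that order. By (3.3), $p_1<p_2$ on $(0,\infty)$. The equation for $y_1$ can be written

$$y_1=\mathcal G_2\big(F_1(0)\,\delta_0+(p_2-p_1)y_1\big),\tag{5.14}$$

with a non-negative source.

**Step 1** (*$A_2>A_1$.*) Lemma 5.3(b) and (5.14) give $P^2_t\preceq P^1_t$. If these measures were equal, $y_1/y_2$ would be constant on $(0,t)$. By (5.2) we would have $G_1(\cdot,0)=G_2(\cdot,0)$ there, and then $p_1=p_2$ by (5.3). So they differ, and $A_2(t)>A_1(t)$.

**Step 2** (*$Q^1_t\preceq Q^2_t$.*) Fix $0<a<t$ and set

$$e_j=\mathcal G_j\big(\alpha'f_j\mathbf 1_{(0,a)}\big),\qquad\zeta_j=\frac{e_j(t)}{y_j(t)}=t\,Q^j_t\big((0,a)\big),$$

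where $\alpha'$ is the fixed order. We must show that $\zeta_2\le\zeta_1$. Note that $e_j(s)=s\,y_j(s)$ for $s\le a$. For $0<s<a$, let

$$w(s)=\int_a^tk(z-s)\,G_1(t,z)\,dz.$$

By (5.2), $w(s)\le CL(a-s)$. Lemma 5.1 gives $e_1(t)=\int_0^aw\,e_1$ and $y_1(t)=\int_0^aw\,y_1$. By (5.14) and Lemma 5.3(b), applied on $(0,a)$ with potential $p_2$,

$$\zeta_1=\frac{\int_0^as\,w\,y_1\,ds}{\int_0^aw\,y_1\,ds}\ge\frac{\int_0^as\,w\,y_2\,ds}{\int_0^aw\,y_2\,ds}.\tag{5.15}$$

Now let $g=e_2-\zeta_2y_2$. By Lemma 5.2, $e_2/y_2$ decreases on $(a,\infty)$, so $g\ge0$ on $(a,t]$ and $g(t)=0$. Let $\bar g=g\mathbf 1_{(a,\infty)}$, and let $\tilde b$ be the source associated with $g$ in Lemma 5.1. Then

$$\bar g=\mathcal G_2\tilde b=\mathcal G_1\big(\tilde b-(p_2-p_1)\bar g\big).$$

Evaluating at $t$ gives

$$0=g(t)\le\mathcal G_1\tilde b(t)=\int_0^aw(s)\,(s-\zeta_2)\,y_2(s)\,ds.$$

Together with (5.15), this proves $\zeta_2\le\zeta_1$.

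**Step 3** (*Conclusion.*) The function $A_1$ is increasing by Section 5.3, so

$$\int A_1\,dQ^1_t\le\int A_1\,dQ^2_t<\int A_2\,dQ^2_t.$$

By (5.8), $R_1<R_2$ on $(\alpha,\beta)\times(0,\infty)$.

Let $\tau_2=\tau(F_2)$, and let $t(\alpha')$ be the time at which $u^2_{\alpha'}$ reaches the level $u^2_\alpha(\tau_2)$. Then $t(\alpha)=t(\beta)=\tau_2$. By (5.7), for $\alpha<\alpha'<\beta$,

$$\frac d{d\alpha'}\,u^1_{\alpha'}\big(t(\alpha')\big)=t(\alpha')\,(u^1_{\alpha'})'\big(t(\alpha')\big)\,(R_1-R_2)\big(\alpha',t(\alpha')\big)<0.$$

Hence $u^1_\beta(\tau_2)<u^1_\alpha(\tau_2)$. By (3.1), this means that $\tau_2<\tau(F_1)$. $\square$

### 5.5 Proofs of Theorems 3.3 and 3.4 and of Proposition 3.5

We use the following comparison fact. If $u$ and $\hat u$ solve (2.1) at the same order, less than $1$, for $F$ and $\hat F$, then

$$u-\hat u=\mathcal G\big((F-\hat F)(\hat u)\big),\qquad\text{with potential}\quad p=-\int_0^1F'\big(\hat u+\vartheta(u-\hat u)\big)\,d\vartheta.$$

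So $F>\hat F$ at positive arguments implies $u>\hat u$ at positive times.

**Proof of Theorem 3.3.** Write $F=q-\Psi$, where $\Psi(0)=0$ and

$$\Psi'(x)=\kappa+2cx+\int z(1-e^{-xz})\,n(dz).$$

The function $F$ is concave, $F(0)>0$, and $F(x)\to-\infty$ as $x\to\infty$. Up to its positive zero it is a relaxation function satisfying (C), which proves (a). If $\kappa\ge0$, it is also non-increasing, so (G) and (3.2) hold.

By Theorem 3.2, it remains to show that $p(t)=\Psi'(u(t))$ is strictly increasing in each parameter, for $t>0$ and every order below $1$. For $q$, this follows from the comparison fact, since $\Psi'$ is strictly increasing.

Raising $\kappa$, $c$ or $n$ replaces $\Psi$ by $\Psi+\Phi$, where $\Phi$ is convex, $\Phi(0)=0$ and $\Phi>0$ on $(0,\infty)$. Let $\Psi_\varepsilon=\Psi+\varepsilon\Phi$ for $\varepsilon\in[0,1]$, and let $u$, $p$, $\mathcal G$ correspond to $q-\Psi_\varepsilon$. As in Lemma 2.3, $u$ is differentiable in $\varepsilon$, and

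$$\partial_\varepsilon u=-\mathcal G\big(\Phi(u)\big),\qquad\partial_\varepsilon p=\Phi'(u)-\Psi_\varepsilon''(u)\,\mathcal G\big(\Phi(u)\big).$$

The function $\Psi'_\varepsilon$ is concave, with $\Psi'_\varepsilon(0)\ge0$. Hence $x\Psi_\varepsilon''\le\Psi_\varepsilon'$, and $\Phi/\Psi_\varepsilon'=(\Phi/x)(x/\Psi'_\varepsilon)$ is non-decreasing. Also $\mathcal Gp<1$, because $1=\mathcal G(L+p)$. Since $u$ is increasing, at $x=u(t)$ we obtain

$$\Psi_\varepsilon''(x)\,\mathcal G\big(\Phi(u)\big)(t)\le\frac{\Psi_\varepsilon''(x)\,\Phi(x)}{\Psi_\varepsilon'(x)}\,\mathcal Gp(t)<\frac{\Phi(x)}x\le\Phi'(x).$$

Thus $\partial_\varepsilon p(t)>0$. $\square$

**Proof of Theorem 3.4.** Let $\bar x\in(0,\infty]$ be the supremum of the set in Assumption 2.1(iii). On $[0,\bar x)$ the function $F$ is smooth, with $F''>0$ and $F'''\ge0$. Moreover $F(x)/x\to\infty$ as $x\uparrow\bar x$. This follows from $c>0$ if $\bar x=\infty$, and from monotone convergence otherwise.

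**Step 1** (*Proof of (a).*) Let $x^*$ be the first positive zero of $F$. Then

$$F(x)=(x^*-x)\int_0^1-F'\big((1-\vartheta)x+\vartheta x^*\big)\,d\vartheta.$$

Both factors are positive, non-increasing and concave on $[0,x^*)$. So $F$ is non-increasing and log-concave there, (G) holds, and Theorem 3.1 applies.

Let $F_1=F$, and obtain $F_2$ by lowering $q$, $c$ or $n$, or by raising $\kappa$. Then $F_2<F_1$ and $F_2'\le F_1'$ on $(0,x^*]$. Thus $F_2$ has a positive zero, and $u^2<u^1$ at positive times. Therefore

$$F_2'(u^2)\le F_1'(u^2)<F_1'(u^1),$$

and Theorem 3.2 gives $\tau(F_2)<\tau(F_1)$.

**Step 2** (*Proof of (b).*) Given $x<\bar x$, modify $F$ beyond $x$ so that it becomes a relaxation function. This does not change the solution until it reaches $x$. Hence $t_\alpha$ and $t_\beta$ are defined on $[0,\bar x)$, and (5.6) reads

$$F(x)=\int_0^xL_\alpha\big(t_\alpha(x)-t_\alpha(z)\big)\,dz.\tag{5.16}$$

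The same identity holds at order $\beta$ if $\beta<1$.

Suppose that $t_\alpha/t_\beta$ were non-decreasing. Then, for $z<x$,

$$t_\alpha(x)-t_\alpha(z)\ge\frac{t_\alpha(x)}{t_\beta(x)}\big(t_\beta(x)-t_\beta(z)\big).$$

For $x$ near $\bar x$, identity (5.16) would give

$$F(x)\le C\int_0^x\big(t_\beta(x)-t_\beta(z)\big)^{-\alpha}dz\le C'\,x^{1-\alpha/\beta}F(x)^{\alpha/\beta}.$$

For $\beta<1$, the last step is Hölder's inequality combined with (5.16) at order $\beta$. For $\beta=1$, it follows from $t_1(x)-t_1(z)\ge(x-z)/F(x)$, valid once $F(x)=\max_{[0,x]}F$. Thus $F(x)/x$ would stay bounded as $x\uparrow\bar x$, a contradiction.

So there are levels $x'<x''$ and a number $\ell>0$ such that

$$\frac{t_\alpha}{t_\beta}(x'')<\ell^{1/\alpha-1/\beta}<\frac{t_\alpha}{t_\beta}(x').$$

The ratio also tends to $0$ as $x\downarrow0$. The parameters in the statement correspond to $\ell F$. By the scaling used in (5.13), in that market $u_\alpha$ reaches small levels first, $u_\beta$ reaches $x'$ first, and $u_\alpha$ reaches $x''$ first. This gives two sign changes. $\square$

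**Proof of Proposition 3.5.** The difference $\mathcal V_\alpha(T)-\mathcal V_\beta(T)$ has the sign of

$$\Delta(T)=\int_0^T\big(\mathcal H(u_\alpha)-\mathcal H(u_\beta)\big)\,dt.$$

We have

$$\Delta'=(u_\alpha-u_\beta)\int_0^1\mathcal H'\big(\vartheta u_\alpha+(1-\vartheta)u_\beta\big)\,d\vartheta.$$

Since $\mathcal H$ is strictly convex or strictly concave, the last integral is strictly monotone in time. Hence $\Delta'$ has at most two positive zeros. As $\Delta(0)=0$, Rolle's theorem gives the same bound for $\Delta$.

If $\mathcal H'>0$ on $[0,x^*]$, then $\Delta$ increases strictly on $(0,\tau)$ and decreases strictly afterwards. For $t>\tau$,

$$u_\beta-u_\alpha\ge\frac{F(u_\alpha)-F(u_\beta)}{\max_{[0,x^*]}|F'|}.$$

By (5.12), the right side is equivalent to a positive multiple of $t^{-\alpha}$, which is not integrable at infinity. So $\Delta\to-\infty$, and $\Delta$ has exactly one positive zero, located after $\tau$. The case $\mathcal H'<0$ is symmetric. $\square$

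**Concluding remark.** We do not know whether two is the largest possible number of reversals in the explosive regime. Time-dependent coefficients, which [6] allows, are not covered by our results.

## References

[1] E. Abi Jaber, F. Gutekunst, M. Herdegen, D. Hobson. Optimal investment and consumption in financial markets with integrated variance clocks. arXiv:2609.26349, 2026.

[2] F. Aichinger, S. Desmettre. Utility maximization in multivariate Volterra models. arXiv:2111.02191, 2021.

[3] N. H. Bingham, C. M. Goldie, J. L. Teugels. *Regular Variation*. Cambridge University Press, 1987.

[4] A. Bondi, G. Livieri, S. Pulido. Affine Volterra processes with jumps. *Stochastic Process. Appl.* 168, 2024.

[5] R. M. Burton, E. Waymire. A sufficient condition for association of a renewal process. *Ann. Probab.* 14, 1986.

[6] S. B. Dro, E. Gnabeyeu. Optimal Merton's problem under multivariate affine Volterra models with jumps. arXiv:2605.00688, 2026.

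[7] C. Escudero, F. J. Luguera-Parúas, M. Sama. Adjoint kernel sensitivity of the rough Heston characteristic exponent. arXiv:2611.11652, 2026.

[8] Y. Feng, L. Li, J.-G. Liu, X. Xu. Continuous and discrete one dimensional autonomous fractional ODEs. arXiv:1703.02636, 2017.

[9] R. A. C. Ferreira, T. Simon. Mittag-Leffler functions and convex ordering. Preprint.

[10] S. Gerhold, C. Gerstenecker, A. Pinter. Moment explosions in the rough Heston model. arXiv:1801.09458, 2018.

[11] E. Gnabeyeu. On utility maximization under multivariate fake stationary affine Volterra models. arXiv:2603.11046, 2026.

[12] P. P. Hager, D. Kreher. Expanding the rough Heston model in $H$. arXiv:2606.16619, 2026.

[13] B. Han, H. Y. Wong. Merton's portfolio problem under Volterra Heston model. arXiv:1905.05371, 2019.

[14] S. Karlin. *Total Positivity*, Vol. I. Stanford University Press, 1968.

[15] R. C. Merton. Optimum consumption and portfolio rules in a continuous-time model. *J. Econom. Theory* 3, 1971.

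[16] T. Simon. Comparing Fréchet and positive stable laws. *Electron. J. Probab.* 19, 2014; arXiv:1310.1888.
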